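# A Short Proof of the Finite-Sample Bound for Least-Squares Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the performance bound of Lazaric, Ghavamzadeh, and Munos (2012) for least-squares policy iteration (LSPI). We first test the least-squares temporal-difference (LSTD) equation against its own error. This reduces policy evaluation to comparing the empirical and stationary norms on the feature space and on one further function. We then obtain both comparisons from one elementary inequality for β-mixing sequences, without covering numbers. Finally, we propagate the errors through the iterations by the triangle inequality. The argument recovers the published constants, removes one of the error terms, and frees another from the smallest eigenvalue of the Gram matrix. Two definitions in the original paper need correcting, and we show by counterexample that the bound fails without either correction.

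**Keywords:** reinforcement learning, least-squares policy iteration, temporal-difference learning, mixing processes, finite-sample bounds

## 1. Introduction

Least-squares policy iteration (Lagoudakis and Parr, 2003) alternates greedy policy improvement with policy evaluation by LSTD (Bradtke and Barto, 1996). Lazaric, Ghavamzadeh, and Munos (2012), hereafter LGM, bounded the loss of the final policy when each evaluation uses one trajectory of a β-mixing chain. This bound, their Theorem 8, is the subject of the present paper.

The original proof first bounds the error of LSTD at the sampled states. It transfers that bound to the stationary distribution through a uniform deviation inequality for truncated linear functions. The transfer uses a covering-number inequality and a pseudo-dimension estimate (Györfi et al., 2002), independent blocks (Yu, 1994), a comparison of covering numbers for block functions, and an optimization of the block length. Three variants of the resulting inequality are needed. The last step quotes, with a correction, a propagation lemma of Antos et al. (2008).

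Later work has concentrated on policy evaluation. Tagorti and Scherrer (2014) perturb the population LSTD system. They improve the asymptotic approximation constant, but their estimation term depends more strongly on the Gram matrix, and their minimum sample size grows with $1/(1-\gamma)$. Tu and Recht (2018) use the small-ball method to control the smallest empirical eigenvalue, and insert the result into the in-sample bound of LGM. Duan and Wainwright (2022) treat kernel estimators and describe how mixing interacts with misspecification. Amortila et al. (2026) study off-policy estimation of the return. We know of no later proof of the LSPI bound itself.

Our proof is simpler in three respects: **1)** a deterministic calculation of a few lines bounds the error directly in the stationary norm, with no intermediate regression theorem; **2)** we analyze the untruncated solution, which lies in a linear space, so one eigenvalue inequality replaces all the empirical-process arguments; **3)** error propagation reduces to summing a series of norms. No result of LGM or of Antos et al. is invoked. The only concentration result we take without proof is Hoeffding's lemma.

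The ingredients have precedents. The deterministic step follows the pattern of Céa's lemma (Céa, 1964). The population version of its quadratic form appears in Tsitsiklis and Van Roy (1997), Ollivier (2018), and Liu and Olshevsky (2021). Comparing norms through the Gram matrix and truncating afterwards is how Cohen et al. (2013) treat least-squares regression; Chen and Christensen (2015) use matrix concentration for regression with mixing data. Our eigenvalue inequality combines the trace-exponential method (Ahlswede and Winter, 2002), interleaved subsequences (Kuznetsov and Mohri, 2017; Tu and Recht, 2018), and an averaging device of Hoeffding (1963). The noise is handled by the standard supermartingale of self-normalized theory (de la Peña et al., 2007), a direction that LGM suggested. The pointwise recursion for policy iteration is due to Munos (2003). Our contribution is to arrange these ideas into a short proof of the full bound.

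Section 2 fixes notation. Section 3 contains the deterministic step, and Section 4 the bound for policy evaluation. Section 5 proves the LSPI bound and gives the two counterexamples. Section 6 concludes, and Appendix A proves the eigenvalue inequality.

## 2. Preliminaries

Consider a Markov decision process with state space $\mathcal X$, finitely many actions, rewards bounded in absolute value by $R_{\max}$, and discount factor $\gamma\in(0,1)$. Put $V_{\max}=R_{\max}/(1-\gamma)$. A policy $\pi$ has reward function $R^\pi$, kernel $P^\pi$, Bellman operator $\mathcal T^\pi f=R^\pi+\gamma P^\pi f$, and value function $V^\pi=\mathcal T^\pi V^\pi$. The optimal value function is $V^*$. A policy $\pi$ is *greedy* for $f$ if $\mathcal T^\pi f\ge\mathcal T^{\pi'}f$ for every $\pi'$; ties are broken by a fixed order on the actions. We omit $\pi$ when it is fixed.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm. Given a trajectory $X_1,\dots,X_n$, a function is identified with its vector of values along the trajectory whenever the context requires it. On $\mathbb R^n$ we use the inner product $\langle v,w\rangle_n=\frac1n\sum_t v_tw_t$ and its norm $\|\cdot\|_n$.

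The features $\phi:\mathcal X\to\mathbb R^d$ satisfy $\|\phi(x)\|\le L$ and span $\mathcal F=\{\phi^\top\alpha:\alpha\in\mathbb R^d\}$. A tilde denotes truncation to $[-V_{\max},V_{\max}]$, and $\widetilde{\mathcal F}=\{\tilde f:f\in\mathcal F\}$. The Gram matrix under $\rho$ is $G_\rho=\int\phi\phi^\top d\rho$, and $\Pi$ is the $L^2(\rho)$ projection onto $\mathcal F$.

The mixing coefficients of a process are
$$\beta_m=\sup_{t\ge1}\ \mathbb E\sup_{B\in\sigma(X_{t+m},X_{t+m+1},\dots)}\big|\mathbb P(B\mid X_1,\dots,X_t)-\mathbb P(B)\big|.$$
Hoeffding's lemma (Hoeffding, 1963) states that a centered random variable $Y$ with values in an interval of length $2c$ satisfies $\mathbb Ee^{Y}\le e^{c^2/2}$.

## 3. A Deterministic Bound for Pathwise LSTD

Let $r_t=R(X_t)$, let $\widehat Pv=(v_2,\dots,v_n,0)$, and put $D=I-\gamma\widehat P$ and $Q(v)=\langle v,Dv\rangle_n$. Neither $\widehat P$ nor its transpose increases norms, so
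$$(1-\gamma)\|v\|_n^2\le Q(v),\qquad \|D^\top v\|_n^2\le 2\|v\|_n^2-2\gamma\langle v,\widehat Pv\rangle_n=2Q(v).\tag{1}$$

Let $\Phi$ be the matrix with rows $\phi(X_t)^\top$. The *pathwise LSTD* solution of LGM is $\widehat V=\phi^\top(\Phi^\top D\Phi)^+\Phi^\top r$. By (1), $\Phi^\top D\Phi$ has the same kernel as $\Phi$, and hence the same range as $\Phi^\top$. The pseudo-inverse therefore solves the linear system exactly:
$$\langle f,D\widehat V-r\rangle_n=0\qquad\text{for all }f\in\mathcal F.\tag{2}$$

Define the noise vector $\xi=r-DV$. The Bellman equation gives
$$\xi_t=\gamma\big(V(X_{t+1})-PV(X_t)\big)\quad(t<n),\qquad \xi_n=-\gamma PV(X_n).\tag{3}$$

**Lemma 1** *Suppose that $\eta\ge0$ and that every $f\in\mathcal F$ satisfies $\|f\|_\rho^2\le2\|f\|_n^2$ and $\langle f,\xi\rangle_n\le\eta\|f\|_\rho$. Then*
$$\|\widehat V-\Pi V\|_\rho\le\frac{2\|V-\Pi V\|_n}{\sqrt{1-\gamma}}+\frac{2\eta}{1-\gamma}.$$

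**Proof** Put $h=\widehat V-\Pi V$, $g=V-\Pi V$, and $q=\sqrt{2Q(h)}$. By (1) and the first hypothesis, $\|h\|_\rho\le q/\sqrt{1-\gamma}$ and $\|D^\top h\|_n\le q$. Since $D\widehat V-r=Dh-Dg-\xi$, taking $f=h$ in (2) gives
$$\frac{q^2}{2}=\langle D^\top h,g\rangle_n+\langle h,\xi\rangle_n\le q\Big(\|g\|_n+\frac{\eta}{\sqrt{1-\gamma}}\Big).$$
Thus $q\le2\|g\|_n+2\eta/\sqrt{1-\gamma}$, which proves the claim. ∎

## 4. Generalization Bound for LSTD

We now show that the hypotheses of Lemma 1 hold with high probability, which gives the following bound.

**Theorem 2** *Let $X_1,\dots,X_n$ be a trajectory of the chain started from a stationary distribution $\rho$, and suppose that $G_\rho\succeq\omega I$ with $\omega>0$. Let $\delta\in(0,1)$ and the integer $m\ge1$ satisfy*
$$n\beta_m\le\frac\delta8,\qquad n\ge\frac{8mL^2}{\omega}\log\frac{8d}{\delta}.\tag{4}$$
*Then, with probability at least $1-\delta$,*
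$$\|\widehat V-V\|_\rho\le\frac{1}{\sqrt{1-\gamma}}\left(4\|V-\Pi V\|_\rho+2\|V-\Pi V\|_\infty\sqrt{\frac{m\log(8/\delta)}{n}}\right)+\frac{5\gamma V_{\max}}{1-\gamma}\sqrt{\frac{d\log(8d/\delta)}{n}}.$$

**Remark 1** The bound also holds for the truncated solution. Since $|V|\le V_{\max}$, truncation cannot increase the error at any state.

**Remark 2** If $V\in\mathcal F$, only the last term remains. The mixing rate and $\omega$ then affect only the required sample size.

The proof uses the following inequality, which is established in Appendix A.

**Lemma 3** *Let $X_1,\dots,X_n$ be stationary with marginal $\rho$. Let $u:\mathcal X\to\mathbb R^p$ satisfy $\|u(x)\|\le1$ and $\int uu^\top d\rho=\theta I$. For each $s\in\{-1,1\}$, integer $m\ge1$, and $y>0$, with probability at least $1-pe^{-y}-n\beta_m$,*
$$\lambda_{\max}\Big(s\sum_{t=1}^nu(X_t)u(X_t)^\top\Big)\le(e^s-1)\theta n+my.$$

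**Proof [Theorem 2]** Put $y=\log(8d/\delta)>2$, $M=L^2/\omega$, and $\psi=G_\rho^{-1/2}\phi$. The coordinates of $\psi$ form a $\rho$-orthonormal basis of $\mathcal F$. Moreover, $\|\psi(x)\|^2\le M$ and $Mmy/n\le1/8$.

*Step 1: Norms.* Apply Lemma 3 to $u=\psi/\sqrt M$ with both signs. Outside an event of probability $\delta/2$, the eigenvalues of $\frac1n\sum_t\psi(X_t)\psi(X_t)^\top$ lie between $1-e^{-1}-\frac18>\frac12$ and $e-1+\frac18<2$. Hence
$$\tfrac12\|f\|_\rho^2\le\|f\|_n^2\le2\|f\|_\rho^2\qquad\text{for all }f\in\mathcal F.\tag{5}$$
Let $g=V-\Pi V$, and apply the lemma to $u=g/\|g\|_\infty$ with $p=s=1$ (if $g=0$, nothing is needed). Outside an event of probability $\delta/4$,
$$\|g\|_n^2\le2\|g\|_\rho^2+\|g\|_\infty^2\,\frac{m\log(8/\delta)}{n}.\tag{6}$$

*Step 2: Noise.* Let $S_i=\sum_{t<n}\psi_i(X_t)\xi_t/(\gamma V_{\max})$ and $\lambda=\sqrt{y/n}$. By (3), given $X_1,\dots,X_t$, the $t$-th summand is centered and lies in an interval of length $2|\psi_i(X_t)|$. Hoeffding's lemma and successive conditioning give
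$$\mathbb E\exp\Big(\pm\lambda S_i-\frac{\lambda^2}{2}\sum_{t<n}\psi_i(X_t)^2\Big)\le1.$$
By Markov's inequality, all $2d$ exponents are at most $y$ outside an event of probability $2de^{-y}=\delta/4$. If (5) also holds, then $\sum_t\psi_i(X_t)^2\le2n$, so $|S_i|\le\lambda n+y/\lambda=2\sqrt{ny}$. Adding the term $t=n$ and using $n\ge16M$, we obtain
$$\Big\|\frac1n\sum_{t=1}^n\psi(X_t)\xi_t\Big\|\le\gamma V_{\max}\Big(2\sqrt{\frac{dy}n}+\frac{\sqrt M}{n}\Big)\le\frac52\gamma V_{\max}\sqrt{\frac{dy}{n}}=:\eta .$$
By orthonormality, $\langle f,\xi\rangle_n\le\eta\|f\|_\rho$ for all $f\in\mathcal F$.

*Step 3: Conclusion.* With probability at least $1-\delta$, both (6) and the hypotheses of Lemma 1 hold. Then
$$\|\widehat V-V\|_\rho\le\|g\|_\rho+\frac{2\|g\|_n}{\sqrt{1-\gamma}}+\frac{2\eta}{1-\gamma}.$$
Substitute (6) and use $1+2\sqrt2\le4$. ∎

## 5. Finite-Sample Analysis of LSPI

Section 5.1 proves the main theorem. Section 5.2 shows why two of the original definitions must be corrected.

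### 5.1 Performance Bound for LSPI

The algorithm starts from a policy $\pi_0$ that is greedy for an element of $\widetilde{\mathcal F}$. At iteration $k=0,\dots,K-1$, it draws a fresh trajectory of length $n$ under $\pi_k$, started from the stationary distribution $\rho_k=\rho^{\pi_k}$. It computes the pathwise LSTD solution $V_k$ and takes $\pi_{k+1}$ greedy for $\widetilde V_k$. Let $\mathcal G$ be the set of policies that are greedy for some element of $\widetilde{\mathcal F}$, and let $\sigma$ be the distribution under which the loss is measured. We use the four assumptions of LGM.

**Assumption 1** *There are a distribution $\mu$ and a finite constant $C$ with $\mu\le C\rho^\pi$ for every $\pi\in\mathcal G$. (Necessarily $C\ge1$.)*

**Assumption 2** *Let $c(j)$ be the supremum of $\|d(\sigma P^{\pi'_1}\cdots P^{\pi'_j})/d\mu\|_\infty$ over all sequences of $j$ policies. Then $C_{\sigma,\mu}=(1-\gamma)^2\sum_{j\ge1}j\gamma^{j-1}c(j)$ is finite.*

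**Assumption 3** *The smallest eigenvalue $\omega_\mu$ of $G_\mu$ is positive.*

**Assumption 4** *There are $\bar\beta,b,\kappa>0$ such that the stationary chain of every $\pi\in\mathcal G$ has $\beta_m\le\bar\beta\exp(-bm^\kappa)$ for all $m\ge1$.*

To state the bound, write $\Psi(z)=z\max\{z/b,1\}^{1/\kappa}$ and
$$\Lambda=2(d+1)\log n+\log\frac e\delta+\log\max\{18(6e)^{2(d+1)},\bar\beta\},$$
$$\Lambda_1=\Lambda+\log(4K),\qquad\Lambda_2=\log\frac{4eK}{\delta}+\log\max\{6,n\bar\beta\}.$$

**Theorem 4 (Theorem 8 of LGM)** *Let Assumptions 1–4 hold, let $K\ge1$ and $\delta\in(0,1)$, and suppose that*
$$n>288L^2\Psi(\Lambda)/\omega_\mu.\tag{7}$$
*Then, with probability at least $1-\delta$,*
$$\begin{aligned}\|V^*-V^{\pi_K}\|_\sigma\le\frac{4\gamma}{(1-\gamma)^2}\Bigg\{&(1+\gamma)\sqrt{CC_{\sigma,\mu}}\Bigg[\frac{2\big(2\sqrt2E_0+E_2\big)}{\sqrt{1-\gamma^2}}\\&+\frac{2\gamma V_{\max}L}{1-\gamma}\sqrt{\frac d{\nu_\mu}}\Big(\sqrt{\frac{8\log(8dK/\delta)}{n}}+\frac1n\Big)+E_1\Bigg]+\gamma^{\frac{K-1}2}R_{\max}\Bigg\},\end{aligned}\tag{8}$$
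*where*

1. $E_0=\sup_{\pi\in\mathcal G}\inf_{f\in\mathcal F}\|f-V^\pi\|_{\rho^\pi}$,
2. $E_1=24V_{\max}\sqrt{2\Psi(\Lambda_1)/n}$,
3. $E_2=12V_{\max}\big(1+L\sqrt{C/\omega_\mu}\big)\sqrt{2\Psi(\Lambda_2)/n}$,
4. $\sqrt{\nu_\mu}=\frac12\sqrt{\omega_\mu}-6L\sqrt{2\Psi(\Lambda)/n}$, *which is positive by (7).*

**Remark 1** We prove the stronger inequality
$$\|V^*-V^{\pi_K}\|_\sigma\le\frac{2\gamma(1+\gamma)}{(1-\gamma)^2}\sqrt{CC_{\sigma,\mu}}\;\mathcal E+2\gamma^KV_{\max},\tag{9}$$
where
$$\mathcal E=\frac{2(2\sqrt2E_0+E_2)}{\sqrt{1-\gamma^2}}+\frac{5\gamma V_{\max}}{1-\gamma}\sqrt{\frac{d\log(8dK/\delta)}{n}}.$$
It implies (8) term by term, because $\nu_\mu\le\omega_\mu\le L^2$ and $5\le2\sqrt8$. Neither $E_1$ nor $\nu_\mu$ appears in (9).

**Remark 2** The terms $E_1$ and $E_2$ are those of LGM's Theorem 5 at confidence parameter $\delta/K$, the level at which their proof of Theorem 8 applies it. We depart from their printed definitions in two places. First, they introduce $L$ as a bound on each feature. Their Lemma 4 and Corollary 18, however, use $|\phi^\top\alpha|\le L\|\alpha\|$, which is the Euclidean bound adopted here. Features with coordinates bounded by $L_0$ are covered by $L=\sqrt dL_0$. Second, their Assumption 2 interchanges $\sigma$ and $\mu$ relative to the definition it cites from Antos et al. (2008). Section 5.2 shows that (8) is false under either printed definition.

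**Remark 3** The assumptions give only $G_{\rho_k}\succeq(\omega_\mu/C)I$, whereas the published statement defines $\nu_\mu$ through $\omega_\mu$. We keep the published, stronger form: no factor $C$ is added to $\nu_\mu$ or to (7).

The proof needs one more lemma, which is deterministic. Let $\Delta_k=\widetilde V_k-\mathcal T^{\pi_k}\widetilde V_k$.

**Lemma 5** *Under Assumption 2,*
$$\|V^*-V^{\pi_K}\|_\sigma\le\frac{2\gamma\sqrt{C_{\sigma,\mu}}}{(1-\gamma)^2}\max_{k<K}\|\Delta_k\|_\mu+2\gamma^KV_{\max}.$$

**Proof [Lemma 5]** Let $\pi^*$ be an optimal policy. Write $P_*=P^{\pi^*}$, $P_k=P^{\pi_k}$, and $\ell_k=V^*-V^{\pi_k}\ge0$. The operator $N_k=(I-\gamma P_k)^{-1}=\sum_{i\ge0}\gamma^iP_k^i$ is positive. Since $\pi_{k+1}$ is greedy for $\widetilde V_k$,
$$\widetilde V_k-V^{\pi_k}=N_k\Delta_k,\qquad\widetilde V_k-V^{\pi_{k+1}}=N_{k+1}(\widetilde V_k-\mathcal T^{\pi_{k+1}}\widetilde V_k)\le N_{k+1}\Delta_k.$$
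Using also $\mathcal T^{\pi^*}\widetilde V_k\le\mathcal T^{\pi_{k+1}}\widetilde V_k$, we get
$$\ell_{k+1}\le\gamma P_*(V^*-\widetilde V_k)+\gamma P_{k+1}(\widetilde V_k-V^{\pi_{k+1}})\le\gamma P_*\ell_k+\gamma(P_*N_k+P_{k+1}N_{k+1})|\Delta_k|.$$

Iterate from $\ell_0\le2V_{\max}$ and expand each $N_k$. This bounds $\ell_K$ by $2\gamma^KV_{\max}$ plus a sum of terms $\gamma^jW|\Delta_k|$, where $W$ is a product of $j$ policy kernels. There are two terms for each pair $(k,j)$ with $0\le k<K$ and $j\ge K-k$, hence at most $2j$ for each $j$. By Jensen's inequality,
$$\big\|W|\Delta_k|\big\|_\sigma^2\le\int\Delta_k^2\,d(\sigma W)\le c(j)\|\Delta_k\|_\mu^2.$$
The lemma follows from the triangle inequality and the Cauchy–Schwarz estimate $\sum_jj\gamma^{j-1}\sqrt{c(j)}\le\sqrt{C_{\sigma,\mu}}/(1-\gamma)^2$. ∎

**Proof [Theorem 4]** By Lemma 5 and a union bound, (9) follows if, for each $k$ and conditionally on the earlier iterations,
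$$\|\Delta_k\|_\mu\le(1+\gamma)\sqrt C\,\mathcal E\quad\text{with probability at least }1-\delta/K.\tag{10}$$
Since $|\Delta_k|\le2V_{\max}$ and $\mathcal E\ge2E_2$, this is immediate when $\sqrt CE_2\ge V_{\max}$. We may therefore assume the opposite. With $M_\mu=L^2/\omega_\mu$ and $\tau=\max\{\Lambda_2/b,1\}^{1/\kappa}$, the definition of $E_2$ then gives
$$n>288\,C^2M_\mu\tau\Lambda_2.\tag{11}$$

*Step 1: Theorem 2 applies.* Take $\omega=\omega_\mu/C$, $m=\lceil\tau\rceil\le2\tau$, and confidence parameter $\delta/K$. Assumption 1 gives $G_{\rho_k}\succeq\omega I$, and Assumption 4 gives $n\beta_m\le n\bar\beta e^{-\Lambda_2}\le\delta/(8K)$. As $\log(8K/\delta)\le\Lambda_2$, the second condition in (4) holds provided that
$$n\ge32\,CM_\mu\tau\max\{\Lambda_2,\log d\}.$$
If $\log d\le\Lambda_2$, this follows from (11). Otherwise $\Lambda\ge d\ge\Lambda_2$, so (7) gives $n>288M_\mu\tau d$. The geometric mean of this inequality and (11) yields $n>288\,CM_\mu\tau\sqrt d$, which suffices because $\sqrt d\ge\log d$.

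*Step 2: Its bound is at most $\mathcal E$.* Every $f\in\mathcal F$ satisfies $\|f\|_\infty\le L\|f\|_{\rho_k}/\sqrt\omega$, and $\|\Pi V^{\pi_k}\|_{\rho_k}\le V_{\max}$. Therefore
$$2\|V^{\pi_k}-\Pi V^{\pi_k}\|_\infty\sqrt{\frac{m\log(8K/\delta)}n}\le2V_{\max}\big(1+\sqrt{CM_\mu}\big)\sqrt{\frac{2\tau\Lambda_2}n}=\frac{E_2}6.$$
Since $1/\sqrt{1-\gamma}\le\sqrt2/\sqrt{1-\gamma^2}$, Theorem 2 and truncation give $\|\widetilde V_k-V^{\pi_k}\|_{\rho_k}\le\mathcal E$ with probability at least $1-\delta/K$.

Finally, $\Delta_k=(I-\gamma P^{\pi_k})(\widetilde V_k-V^{\pi_k})$. By Jensen's inequality and stationarity, $P^{\pi_k}$ does not increase $\|\cdot\|_{\rho_k}$. Together with $\|\cdot\|_\mu\le\sqrt C\|\cdot\|_{\rho_k}$, this proves (10). ∎

### 5.2 Two Negative Results

These examples justify Remark 2 of Section 5.1 and play no part in the proof. Each uses one printed definition and keeps the other correction.

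**The order of $\sigma$ and $\mu$.** Take three states $x_0,x_1,z$ and the single feature $\phi\equiv1$. State $z$ is absorbing with reward $0$, and $x_1$ moves to $z$ with reward $1$. At $x_0$, one action moves to $x_1$ with reward $0$, and the other moves to $z$ with reward $\gamma/2$. Let $\sigma$ be uniform. Let $\mu$ be the point mass at $z$, which is the stationary distribution of every policy.

Here $C=\omega_\mu=1$ and $E_0=\beta_m=0$. With $\sigma$ and $\mu$ interchanged in Assumption 2, $C_{\sigma,\mu}=3$. The right side of (8) then tends to zero as $K=n\to\infty$. But LSTD always returns $0$, so $\pi_K$ takes the second action and loses $\gamma/2$ at $x_0$.

**A coordinatewise bound on the features.** Let $d\ge4$ be a power of $4$, and let $w_1,\dots,w_d\in\{-1,1\}^d$ be the rows of a Hadamard matrix. The states are $z,x_0,\dots,x_d$, with
$$\phi(z)=0,\qquad\phi(x_0)=w_1,\qquad\phi(x_1)=w_1/\sqrt d,\qquad\phi(x_i)=w_i\quad(i\ge2).$$
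Every coordinate is bounded by $1$. We show that (8) fails with $L=1$.

There are two actions, $a$ and $a'$, and the law of the next state depends only on the action. Under both, $x_0$ has probability $d^{-2}$, and $x_2,\dots,x_d$ share probability $\frac14-d^{-2}$ equally. The pair $(x_1,z)$ has probabilities $(\frac12,\frac14)$ under $a$ and $(\frac14,\frac12)$ under $a'$. The reward is the indicator of $x_1$, plus $\gamma/8$ when $a'$ is used.

The policy greedy for $f$ uses one action everywhere, and that action is $a'$ if $f(x_1)-f(z)<\frac12$. The value of either constant policy is the indicator of $x_1$ plus a constant, equal to $\frac{\gamma}{2(1-\gamma)}$ for $a$ and $\frac{3\gamma}{8(1-\gamma)}$ for $a'$. Always using $a'$ thus loses at least $\gamma/8$ at every state.

Let $\sigma=\mu$ be the next-state law under $a$. Then $C=2$, $C_{\sigma,\mu}\le2$, and $\omega_\mu\ge\frac14$. The function $\phi^\top w_1/\sqrt d$ shows that $E_0\le d^{-1/2}+O(\gamma)$. The samples are independent, so we may take $\bar\beta=\kappa=1$ and $b\ge\max\{\Lambda_1,\Lambda_2\}$.

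Let $K=2$, let $n$ be a multiple of $\sqrt d$, and put $\delta=\frac12d^{-2n/\sqrt d}$. With probability $2\delta$, the last trajectory begins with $n/\sqrt d$ visits to $x_0$. Equations (1) and (2) give $\|V_1\|_n\le\|r\|_n/(1-\gamma)\le V_{\max}$. On this event, therefore,
$$|V_1(x_1)|=|V_1(x_0)|/\sqrt d\le d^{-1/4}V_{\max},\qquad V_1(z)=0.$$
For $\gamma\le\frac12$ and large $d$, the returned policy then always uses $a'$.

On the other hand, $\Lambda/n$, $\Lambda_1/n$, and $\Lambda_2/n$ all tend to $2\log d/\sqrt d$ as $n\to\infty$. Choose $d$, and then $n$, so large that (7) holds and $8(4\sqrt{2/d}+2E_2+E_1)\le1/16$ for all $\gamma\le\frac12$. As $\gamma\to0$, the right side of (8) is at most $\gamma/16+o(\gamma)$. For small $\gamma$, (8) thus fails with probability at least $2\delta$.

## 6. Conclusions

We derived the LSPI bound of LGM from one identity for the LSTD error, one eigenvalue inequality, and Hoeffding's lemma, followed by a direct summation of the propagated errors. Postponing truncation removes the need for a uniform law over a nonlinear class, and with it the term $E_1$.

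**Technical issues.** The eigenvalue $\omega_\mu$ remains in $E_2$ and in the sample-size condition. Its removal from the noise term relies on the norm comparison (5), and hence on mixing. The argument therefore does not address LGM's question of whether the eigenvalue can be removed from their in-sample bound for arbitrary chains.

## Appendix A. Proof of Lemma 3

We treat independent samples first and then pass to mixing processes.

### A.1 Independent Samples

For a symmetric matrix $A$, a vector $u$ with $\|u\|\le1$, and any real $s$, we claim that
$$\operatorname{tr}e^{A+suu^\top}\le\operatorname{tr}e^A+(e^s-1)\,u^\top e^Au.\tag{12}$$
This is usually deduced from the Golden–Thompson inequality, but calculus suffices. Put $H=A+suu^\top$ and $F(s)=\operatorname{tr}e^H$. The formula $\frac{d}{ds}e^H=\int_0^1e^{qH}uu^\top e^{(1-q)H}dq$ gives
$$F'(s)=u^\top e^Hu,\qquad F''(s)=\int_0^1(u^\top e^{qH}u)(u^\top e^{(1-q)H}u)\,dq.$$
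Hölder's inequality in an eigenbasis of $H$ gives $u^\top e^{qH}u\le F'(s)^q$ for $0<q<1$. Thus $F''\le F'$, so $e^{-s}F'(s)$ is nonincreasing. Hence $F'(s)\le e^sF'(0)$ for $s\ge0$, with the reverse inequality for $s\le0$. Integrating from $0$ to $s$ proves (12) in both cases.

If $X\sim\rho$, averaging (12) gives
$$\mathbb E\operatorname{tr}e^{A+su(X)u(X)^\top}\le\big(1+(e^s-1)\theta\big)\operatorname{tr}e^A\le e^{(e^s-1)\theta}\operatorname{tr}e^A.$$
For a set $J$ of indices, define
$$Z_J=\lambda_{\max}\Big(s\sum_{t\in J}u(X_t)u(X_t)^\top\Big)-(e^s-1)\theta|J|.$$
Adding one sample at a time and using $e^{\lambda_{\max}(H)}\le\operatorname{tr}e^H$, we conclude that
$$\mathbb Ee^{Z_J}\le p\qquad\text{if the }X_t,\ t\in J,\text{ are independent with law }\rho.\tag{13}$$

### A.2 Stationary β-mixing Processes

Split $\{1,\dots,n\}$ into its $m$ residue classes $J$ modulo $m$. By the definition of $\beta_m$, replacing the last sample of a class by an independent draw from $\rho$ changes the probability of any event about that class by at most $\beta_m$. By induction, the expectation of a $[0,1]$-valued function of $(X_t)_{t\in J}$ differs from its value under independence by at most $|J|\beta_m$. With (13), this gives
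$$\mathbb E\min\Big\{1,\frac{e^{Z_J-y}}{m}\Big\}\le\frac{pe^{-y}}m+|J|\beta_m.\tag{14}$$

Suppose that the inequality of Lemma 3 fails. Subadditivity of $\lambda_{\max}$ gives $\frac1m\sum_JZ_J>y$, and convexity of the exponential gives $\sum_Je^{Z_J-y}/m>1$. The $m$ minima in (14) then sum to at least $1$. By Markov's inequality, this has probability at most $pe^{-y}+n\beta_m$. ∎
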